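\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\sqn}[1]{\left\lVert #1\right\rVert^2}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\tf}{\tilde f}
\newcommand{\tR}{\tilde R}
\newcommand{\tg}{\tilde g}

\title{\bf A Short Proof of the Unified Convergence Theorem\\
for Proximal Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khaled, Sebbouh, Loizou, Gower and Richt\'arik (2020) proved a single
convergence theorem for composite convex problems that covers proximal SGD,
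variance reduction, quantization and some coordinate methods. We give a short,
self-contained proof of it. Moving one linear function from the loss to the
regularizer leaves the iterates unchanged and makes the solution a minimizer of
both terms. The gradient step and the proximal step can then be analyzed
separately, each by expanding one square. The argument needs no descent lemma,
auxiliary iterate or nonexpansiveness. It also proves more: the smoothness
hypothesis is dropped, the range of step sizes is at least doubled, and the
noise terms are at least halved.
\end{abstract}

\section{Introduction and Background}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ F(x)=f(x)+R(x),
\end{equation}
with a differentiable convex loss $f$ and a convex regularizer $R$. Given step
sizes $\gamma_k>0$ and unbiased estimates $g_k$ of $\nabla f(x_k)$, a proximal
stochastic gradient method computes
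\begin{equation}\label{eq:method}
x_{k+1}=\prox_{\gamma_kR}(x_k-\gamma_kg_k).
\end{equation}
Gorbunov, Hanzely and Richt\'arik \cite{GHR} found one condition on $g_k$ that
holds for SGD, \textit{SAGA}, \textit{L-SVRG}, \textit{DIANA}, \textit{SEGA}
and many other methods, and analyzed \eqref{eq:method} under quasi-strong
convexity. The main theorem of Khaled et al.\ \cite{K} treats all convex smooth
losses under the same condition. That theorem is our subject. We first recall
the available arguments.

\paragraph{Analysis through the descent lemma.}
The proof in \cite{K} bounds $F(x_{k+1})$ by an inequality of Atchad\'e, Fort
and Moulines \cite{AFM}, which uses smoothness to pass from $f(x_k)$ to
$f(x_{k+1})$. This leaves the error $\ip{x_{k+1}-x_*,\nabla f(x_k)-g_k}$, whose
mean need not vanish because $x_{k+1}$ depends on $g_k$. As in Xiao and Zhang
\cite{XZ}, one then introduces the point that an exact gradient would have
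produced, and applies Cauchy--Schwarz, nonexpansiveness of the proximal operator
and a variance bound. This is the only proof of the full theorem that we know of.
The handbook \cite[Section~12]{GG} covers the special case of proximal SGD.
Recent last-iterate analyses also rely on smoothness, and assume either convex
smooth components \cite{VFA} or bounded variance \cite{CR}.

\paragraph{Analysis through operator splitting.}
The work closest to ours is that of Salim, Condat, Mishchenko and Richt\'arik
\cite{SCMR}. They analyze a stochastic primal--dual method using an identity for
Davis--Yin splitting and a decomposition of the Lagrangian gap into Bregman
divergences. Their Theorem~5.1 and Remark~5.2 give an $O(1/t)$ rate for
\eqref{eq:method} with a constant step size and no persistent noise
($D_1=D_2=0$ below). Their bound is in terms of a point $p_0$ with
$x_0=\prox_{\gamma R}(p_0)$, and it can exceed the bound of \cite{K} by an
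arbitrary factor (Section~\ref{sec:cor}).

\paragraph{Analysis through regret.}
For composite mirror descent, Duchi, Shalev-Shwartz, Singer and Tewari
\cite{DSST} evaluate the loss at $x_k$ and the regularizer at $x_{k+1}$, and
correct the offset when summing. Their bound involves $\sqn{g_k}$. When
$\nabla f(x_*)\neq0$, this quantity does not vanish at the solution even for
exact gradients, so the bound does not give the rate of \cite{K}.

\section{Contributions}

\paragraph{A shorter proof.}
We subtract $\ip{\nabla f(x_*),\cdot}$ from $f$ and add it to $R$. After
adjusting constants, both functions are nonnegative and vanish at $x_*$. The
textbook computation for SGD then bounds the loss at $x_k$, and the textbook
computation for the proximal point method bounds the regularizer at $x_{k+1}$.
We never compare $f(x_{k+1})$ with $f(x_k)$, so the correlated error term does
not arise. The descent lemma, the inequality of \cite{AFM}, the auxiliary point,
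Cauchy--Schwarz, nonexpansiveness and the variance bound all drop out, and no
splitting theory replaces them. We use only convexity and the first-order
optimality condition. The proof is in Appendix~\ref{app:main}.

\paragraph{A stronger statement.}
The restriction $\gamma_0<\min\{1/(2(A+MC)),1/L\}$ of \cite{K} becomes
$\gamma_0<1/(A+MC)$, and the noise coefficient $2(D_1+2MD_2)$ becomes
$D_1+MD_2$. Smoothness is not assumed, although it remains the usual way to
verify the condition on $g_k$ for a given method. The sharper bound for $R=0$,
which has a separate proof in \cite{K}, becomes a special case.

\paragraph{Relation to earlier ideas.}
Comparing $g_k$ with $\nabla f(x_*)$ and putting $\sigma_k^2$ in the potential
come from \cite{GHR}. The offset between loss and regularizer is as in
\cite{DSST}, and the proximal point inequality is classical \cite{Guler}.
The decomposition of the gap into two nonnegative terms appears in
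\cite[Lemma~2.1]{SCMR}. With the dual variable removed, the identity used in
that paper comes down to the same two squares that we expand. Our contribution
is to reach them directly by the linear shift, and to carry the value of the
shifted regularizer in the potential. This gives the whole theorem of \cite{K},
including its initial term, varying step sizes and persistent noise.

\section{Unified Analysis by a Linear Shift}\label{sec:main}

\paragraph{Notation.}
We write $D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y),x-y}$, and $\prox_{\gamma R}(y)$
for the minimizer of $u\mapsto\gamma R(u)+\frac12\sqn{u-y}$. We set
$\E_k[\cdot]=\E[\cdot\mid x_k]$. All proofs are unchanged if $\E_k$ conditions
on the whole past. Statement numbers from \cite{K} refer to its arXiv version
of June 2020.

\begin{assumption}\label{asm:f}
The loss $f:\R^d\to\R$ is convex and differentiable, the regularizer
$R:\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex, and $x_*$ is a
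minimizer of $F$.
\end{assumption}

The condition on the gradient estimates is the one used in \cite{K}.

\begin{assumption}[Assumption 4.1 in \cite{GHR}]\label{asm:g}
For some constants $A,B,C,D_1,D_2\ge0$ and $\rho>0$, and some random variables
$\sigma_k^2\ge0$, the following hold almost surely for every $k\ge0$:
\begin{align}
\E_k[g_k]&=\nabla f(x_k),\label{eq:unbiased}\\
\E_k\big[\sqn{g_k-\nabla f(x_*)}\big]&\le 2AD_f(x_k,x_*)+B\sigma_k^2+D_1,
\label{eq:moment}\\
\E_k[\sigma_{k+1}^2]&\le(1-\rho)\sigma_k^2+2CD_f(x_k,x_*)+D_2.\label{eq:sigma}
\end{align}
\end{assumption}

As in \cite{K}, the step sizes, $x_0$ and $\sigma_0^2$ are deterministic. We
abbreviate
\[
M=B/\rho,\qquad K=A+MC,\qquad D=D_1+MD_2,\qquad \delta_k=F(x_k)-F(x_*),
\]
and measure the initial error by
\begin{equation}\label{eq:V0}
V_0=\sqn{x_0-x_*}+2\gamma_0\big(\delta_0-D_f(x_0,x_*)\big)+\gamma_0^2M\sigma_0^2 .
\end{equation}

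\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:f} and~\ref{asm:g}, run \eqref{eq:method} with
positive nonincreasing step sizes such that $\gamma_0K<1$. Fix any weights with
$0<w_k\le\gamma_k(1-\gamma_kK)$. Then for every $t\ge1$,
\begin{equation}\label{eq:main}
\E[F(\bar x_t)-F(x_*)]\le
\frac{V_0+D\sum_{k=0}^{t-1}\gamma_k^2}{2\sum_{k=0}^{t-1}w_k},
\qquad\text{where}\quad
\bar x_t=\frac{\sum_{k=0}^{t-1}w_kx_k}{\sum_{k=0}^{t-1}w_k}.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. One choice of weights yields the
theorem of Khaled et al., with the same average and the same constants.

\begin{corollary}[Theorem 3.3 in \cite{K}]\label{cor:K}
Let Assumptions~\ref{asm:f} and~\ref{asm:g} hold, let $f$ be $L$-smooth, and
take positive nonincreasing step sizes with
$\gamma_0<\min\{\frac1{2(A+MC)},\frac1L\}$. Let $\bar x_t$ be the average of
$x_0,\dots,x_{t-1}$ with weights proportional to
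$(1-2\gamma_k(A+MC))\gamma_k$. Then
\begin{equation}\label{eq:K}
\E[F(\bar x_t)-F(x_*)]\le
\frac{\sqn{x_0-x_*}+2\gamma_0(\delta_0+\gamma_0M\sigma_0^2)
+2(D_1+2MD_2)\sum_{k=0}^{t-1}\gamma_k^2}
{2\sum_{k=0}^{t-1}(1-2\gamma_k(A+MC))\gamma_k}.
\end{equation}
\end{corollary}

\begin{proof}
The weights $w_k=\gamma_k(1-2\gamma_kK)$ are allowed in Theorem~\ref{thm:main}.
The denominators of \eqref{eq:main} and \eqref{eq:K} then agree. Since
$D_f\ge0$, the numerator of \eqref{eq:main} is at most that of \eqref{eq:K},
term by term.
\end{proof}

\section{The Main Corollaries}\label{sec:cor}

In this section $2\gamma_0K\le1$. We may then take $w_k=\gamma_k/2$, so that
$\bar x_t=\sum_{k<t}\gamma_kx_k/\sum_{k<t}\gamma_k$. The proofs are collected
in Appendix~\ref{app:cor}. We begin with a constant step size.

\begin{corollary}\label{cor:const}
Under Assumptions~\ref{asm:f} and~\ref{asm:g}, if $\gamma_k=\gamma>0$ and
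$2\gamma K\le1$, then
\[
\E[F(\bar x_t)-F(x_*)]\le\frac{V_0}{\gamma t}+\gamma D.
\]
\end{corollary}

If $R=0$, the middle term of \eqref{eq:V0} vanishes, and with $D=0$ we recover
\cite[Proposition~5.1]{K}. For general $R$ and $D=0$, the bound of \cite{SCMR}
has the same form, but with $\sqn{p_0-x_*+\gamma\nabla f(x_*)}$ in place of the
first two terms of \eqref{eq:V0}. To see the difference, take $d=1$, $f=0$,
$R(x)=|x|^q$ with $q\ge2$, and $x_0=1$. Their quantity is $(1+\gamma q)^2$,
which is unbounded in $q$. The corresponding terms here and in \cite{K} sum to
$1+2\gamma$.

When $D>0$, decreasing step sizes make the bound tend to zero.

\begin{corollary}\label{cor:dec}
Under Assumptions~\ref{asm:f} and~\ref{asm:g}, if $\gamma_k=\gamma/\sqrt{k+1}$
with $\gamma>0$ and $2\gamma K\le1$, then
\[
\E[F(\bar x_t)-F(x_*)]\le\frac{V_0+\gamma^2D(1+\log t)}{\gamma\sqrt t}.
\]
\end{corollary}

\subsection{Proximal SGD for finite sums}

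The constants of any method listed in \cite[Table~2]{GHR} can be inserted in
Theorem~\ref{thm:main}. We illustrate this with SGD.

\begin{corollary}\label{cor:sgd}
Let Assumption~\ref{asm:f} hold with $f=\frac1n\sum_{i=1}^nf_i$, where each
$f_i$ is convex and $L_{\max}$-smooth. Let $g_k=\nabla f_{i_k}(x_k)$ with
independent uniform indices $i_k$, and put
$\sigma_*^2=\frac1n\sum_{i=1}^n\sqn{\nabla f_i(x_*)-\nabla f(x_*)}$. For
positive nonincreasing step sizes with $\gamma_0\le1/(4L_{\max})$,
\[
\E[F(\bar x_t)-F(x_*)]\le
\frac{\sqn{x_0-x_*}+2\gamma_0\delta_0+2\sigma_*^2\sum_{k=0}^{t-1}\gamma_k^2}
{\sum_{k=0}^{t-1}\gamma_k}.
\]
\end{corollary}

The numerical constants are those stated in \cite[Corollary~4.4]{K}. The wider
step size range of Theorem~\ref{thm:main} matters here, since the denominator
of \eqref{eq:K} is zero when $\gamma_k\equiv1/(4L_{\max})$.

\appendix
\section*{Appendices}

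\paragraph{Outline.}
Appendix~\ref{app:main} proves the theorem and Appendix~\ref{app:cor} derives
the corollaries of Section~\ref{sec:cor}. For completeness,
Appendix~\ref{app:aux} proves the standard first-order optimality condition.

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $R(x_0)<\infty$, since otherwise $V_0=\infty$. The later iterates
are values of a proximal operator, so $R(x_k)<\infty$ for all $k$.

\medskip\noindent\textbf{The shift.} Put
\[
\tf(x)=D_f(x,x_*),\qquad
\tR(x)=R(x)-R(x_*)+\ip{\nabla f(x_*),x-x_*},\qquad
\tg_k=g_k-\nabla f(x_*).
\]
Then $\tf+\tR=F-F(x_*)$, and $\E_k[\tg_k]=\nabla\tf(x_k)$ by
\eqref{eq:unbiased}. Both $\tf$ and $\tR$ are convex and vanish at $x_*$. Both
are nonnegative: $\tf$ by convexity of $f$, and $\tR$ by optimality of $x_*$
(Lemma~\ref{lem:opt}). The point $x_{k+1}$ minimizes
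$R(u)+\ip{g_k,u}+\frac1{2\gamma_k}\sqn{u-x_k}$ over $u$, and replacing
$(R,g_k)$ by $(\tR,\tg_k)$ changes this function only by a constant. Hence
\[
x_{k+1}=\prox_{\gamma_k\tR}(y_k),\qquad\text{where}\quad y_k=x_k-\gamma_k\tg_k .
\]

\medskip\noindent\textbf{Two squares.}
Optimality of $x_{k+1}$ (Lemma~\ref{lem:opt} with $u=x_*$) gives
$\ip{y_k-x_{k+1},x_{k+1}-x_*}\ge\gamma_k\tR(x_{k+1})$. Expanding the square of
$y_k-x_*=(y_k-x_{k+1})+(x_{k+1}-x_*)$ and dropping $\sqn{y_k-x_{k+1}}$, we get
\begin{equation}\label{eq:prox}
\sqn{x_{k+1}-x_*}+2\gamma_k\tR(x_{k+1})\le\sqn{y_k-x_*}.
\end{equation}
Convexity gives $\langle\nabla\tf(x_k),x_k-x_*\rangle\ge\tf(x_k)$. Expanding
the square of $y_k-x_*=(x_k-x_*)-\gamma_k\tg_k$, we get
\begin{equation}\label{eq:grad}
\E_k\big[\sqn{y_k-x_*}\big]\le
\sqn{x_k-x_*}-2\gamma_k\tf(x_k)+\gamma_k^2\,\E_k\big[\sqn{\tg_k}\big].
\end{equation}

\medskip\noindent\textbf{Summation.} Let
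\[
V_k=\sqn{x_k-x_*}+2\gamma_k\tR(x_k)+\gamma_k^2M\sigma_k^2\ \ge 0,
\]
which agrees with \eqref{eq:V0} at $k=0$. Then
\begin{align*}
\E_k[V_{k+1}]
&\le\sqn{x_k-x_*}-2\gamma_k\tf(x_k)
   +\gamma_k^2\,\E_k\big[\sqn{\tg_k}+M\sigma_{k+1}^2\big]\\
&\le\sqn{x_k-x_*}-2\gamma_k\tf(x_k)
   +\gamma_k^2\big(2K\tf(x_k)+M\sigma_k^2+D\big)\\
&=V_k-2\gamma_k\tR(x_k)-2\gamma_k(1-\gamma_kK)\tf(x_k)+\gamma_k^2D\\
&\le V_k-2w_k\delta_k+\gamma_k^2D.
\end{align*}
The first line uses $\gamma_{k+1}\le\gamma_k$, $\tR\ge0$, \eqref{eq:prox} and
\eqref{eq:grad}. The second is \eqref{eq:moment} plus $M$ times
\eqref{eq:sigma}, since $B+M(1-\rho)=M$. The last uses $\tf,\tR\ge0$ and
$w_k\le\gamma_k(1-\gamma_kK)\le\gamma_k$.

Move $2w_k\delta_k$ to the left, so that every term is nonnegative, and take
expectations. These are finite by induction on $k$. Summing over $k<t$ and
dropping $\E[V_t]\ge0$ gives
\[
2\sum_{k=0}^{t-1}w_k\,\E[\delta_k]\le V_0+D\sum_{k=0}^{t-1}\gamma_k^2 .
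\]
Divide by $2\sum_{k<t}w_k$ and apply Jensen's inequality to $F$ to obtain
\eqref{eq:main}.
\end{proof}

\section{Proofs for Section~\ref{sec:cor}}\label{app:cor}

With $w_k=\gamma_k/2$, the denominator in \eqref{eq:main} is
$\sum_{k<t}\gamma_k$. Corollary~\ref{cor:const} follows at once. For
Corollary~\ref{cor:dec}, use $\sum_{k<t}(k+1)^{-1/2}\ge\sqrt t$ and
$\sum_{k<t}(k+1)^{-1}\le1+\log t$.

For Corollary~\ref{cor:sgd}, we verify Assumption~\ref{asm:g} as in \cite{GHR}.
A convex $L_{\max}$-smooth function $f_i$ satisfies
$\sqn{\nabla f_i(x)-\nabla f_i(y)}\le2L_{\max}D_{f_i}(x,y)$ for all $x,y$
\cite[Theorem~2.1.5]{N}. Therefore
\[
\E_k\big[\sqn{g_k-\nabla f(x_*)}\big]
\le\frac2n\sum_{i=1}^n\sqn{\nabla f_i(x_k)-\nabla f_i(x_*)}+2\sigma_*^2
\le4L_{\max}D_f(x_k,x_*)+2\sigma_*^2 .
\]
So the assumption holds with $A=2L_{\max}$, $D_1=2\sigma_*^2$, $B=C=D_2=0$,
$\rho=1$ and $\sigma_k^2=0$. Apply \eqref{eq:main} with $K=2L_{\max}$,
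$D=2\sigma_*^2$ and $V_0\le\sqn{x_0-x_*}+2\gamma_0\delta_0$. \qed

\section{Auxiliary Lemma}\label{app:aux}

Appendix~\ref{app:main} uses the following fact twice, with $(h,Q)=(f,R)$ and
with $(h,Q)=(\frac12\sqn{\cdot-y_k},\gamma_k\tR)$.

\begin{lemma}[First-order optimality]\label{lem:opt}
Let $h:\R^d\to\R$ be differentiable, let $Q$ be proper and convex, and let $p$
minimize $h+Q$. Then $Q(u)-Q(p)+\ip{\nabla h(p),u-p}\ge0$ for every $u\in\R^d$.
\end{lemma}

\begin{proof}
For $s\in(0,1]$, minimality of $p$ and convexity of $Q$ give
$0\le h(p+s(u-p))-h(p)+s(Q(u)-Q(p))$. Divide by $s$ and let $s\downarrow0$.
\end{proof}

\end{document}
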